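\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{times,amsmath,amssymb,cite,url}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\def\done{\hspace*{\fill}{\small $\blacksquare$}}
\def\gap{\vspace{2mm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Var}{\mathrm{Var}}

\title{Laplace Noise on Ranges Is Constant-Factor Optimal for Every One-Dimensional Range Workload on Large Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Privelet technique of Xiao, Wang and Gehrke ensures $\epsilon$-differential privacy and answers each range-count query on an attribute with $m$ values with variance $O(\log^3 m/\epsilon^2)$. Its authors proposed to extend it to the case where the distribution of the queries is known beforehand. Tight bounds have since been found for a few symmetric workloads. For an arbitrary distribution, the published guarantees that we know of lose a polylogarithmic factor.

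We determine, up to an absolute constant, how far knowledge of the distribution can reduce the mean squared error on one attribute. For every distribution over ranges, we construct in polynomial time a weighted set of ranges whose counts are released with independent Laplace noise. We then prove that no $\epsilon$-differentially private algorithm, including biased and data-dependent ones, has a worst-case error smaller by more than a constant factor. The lower bound assumes that $\epsilon\le 1$ and that the table has at least $Cm\log m/\epsilon$ tuples, for an absolute constant $C$. Under the same assumptions, we obtain a variational formula for the optimal error, and we show that every $\epsilon$-differentially private algorithm is matched up to a constant, on all ranges at once, by Laplace noise on a random set of ranges.
\end{abstract}

\section{Introduction}\label{sec:intro}

\noindent\emph{Cut your coat according to your cloth.} --- English proverb.
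\vspace{1ex}

An agency that publishes statistics usually knows a good deal about how they will be used. Some age brackets appear in every report, while others are hardly ever requested. When the release has to satisfy {\em $\epsilon$-differential privacy} \cite{dmns}, accuracy is scarce, and the agency would like to spend it on the queries that matter.

A standard tool for such releases is {\em Privelet}, due to Xiao, Wang and Gehrke \cite{xwg}. It applies a linear transform to the frequencies of the data, perturbs each coefficient with Laplace noise scaled by a weight, and transforms back. On an ordinal attribute with $m$ values, every range is answered with variance $O(\log^3 m/\epsilon^2)$. On a nominal attribute whose hierarchy has height $h$, the bound is $O(h^2/\epsilon^2)$. Both guarantees treat all queries alike. The first direction for future work named in \cite{xwg} is to exploit a query distribution that is known in advance.

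\gap\noindent{\bf Motivation.}
Many methods now tune a transform to a given workload \cite{matrix,psd,dawa,hdmm}. It has remained unclear how close any such method can come to the best private algorithm, which is free to use correlated noise or to adapt to the data. Tight lower bounds are available for special workloads, notably all prefixes with equal weights \cite{hl} and all nodes of a complete binary tree \cite{gkkmw}. For a general workload of $k$ queries, geometric mechanisms approximate the optimal mean squared error within a factor $O(\log^2 k)$ \cite{ht,bdkt}. For ranges this leaves most of the question open, since Privelet's entire error is only $O(\log^3 m/\epsilon^2)$.

\gap\noindent{\bf Our Contributions.}
We close this gap for a single attribute. Throughout, error is measured on the worst table of size $n$, and we assume $\epsilon\le1$ and $n\ge Cm\ln m/\epsilon$.

First, we prove a lower bound for every distribution over ranges and every $\epsilon$-differentially private algorithm. Its core is a Kraft-type inequality, which says that the precisions an algorithm attains at different scales add up against a single budget of order $\epsilon$. Such additivity is familiar from independent Laplace noise. We establish it for arbitrary algorithms by an entropy argument.

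Second, we match the bound with {\em Tailor}, a polynomial-time instantiation of the Privelet framework in which every coefficient is a range count (Theorem~\ref{thm:main}). Thus, on one attribute, leaving the framework gains at most a constant factor on any range workload. The constant that we obtain is large, and we have not tried to optimize it.

Third, we show that the guarantee can be made to hold query by query: for any $\epsilon$-differentially private algorithm, a random transform of the same kind is as accurate, up to a constant, on each range (Corollary~\ref{cor:dom}). We also derive closed forms for hierarchies with arbitrary level probabilities and for windows with arbitrary length distributions.

Section~\ref{sec:prelim} defines the problem, and Section~\ref{sec:overview} outlines Tailor and states the main theorem. Section~\ref{sec:upper} gives the construction, Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:cons} the consequences. Section~\ref{sec:related} reviews related work, and Section~\ref{sec:concl} concludes.

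\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Definition}\label{sec:def}

A table $T$ has $n$ tuples and one attribute with values $1,\dots,m$, where $m\ge2$ and $n$ is public. Its frequency vector is $M$. A {\em range} $q$ is a nonempty interval of values, and its count is $q(M)=\sum_{x\in q}M_x$. Nominal attributes are included, since the leaves of any hierarchy can be ordered so that every node is a range.

\gap
\begin{definition}[$\epsilon$-Differential Privacy \cite{dmns}]
An algorithm $\G$ is $\epsilon$-differentially private if
$\Pr[\G(T_1)\in O]\le e^{\epsilon}\Pr[\G(T_2)\in O]$
for every event $O$, whenever $T_2$ is obtained from $T_1$ by replacing one tuple. \done
\end{definition}
\gap

A {\em workload} $w$ gives each range a weight $w_q\ge0$. Writing $\G_q(T)$ for the answer of $\G$ to $q$, we put
\[
\err_w(\G)=\max_{T}\ \sum_q w_q\,\E\big(\G_q(T)-q(M)\big)^2,
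\]
where $T$ has $n$ tuples. We denote by $\OPT(w)$ the infimum of $\err_w(\G)$ over all $\epsilon$-differentially private $\G$.

Because $n$ is public, the range $[1,m]$ is free, and $[a,m]$ is equivalent to its complement $[1,a-1]$. We therefore delete the former and move the weight of the latter to its complement. This preserves $\OPT(w)$, since two answers to equivalent queries can be replaced by their weighted average. It also preserves the error of any algorithm that publishes a vector with sum $n$. If no weight remains, there is nothing to prove. Otherwise we rescale, and in Sections~\ref{sec:upper} and~\ref{sec:lower} and the appendix we assume:
\begin{equation}\label{eq:norm}
\text{no query contains the value $m$, and }\textstyle\sum_q w_q=1.
\end{equation}
Here a {\em query} is a range of positive weight. The notation $A\lesssim B$ means $A\le CB$ for an absolute constant $C$.

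\subsection{Previous Approaches}

The framework of \cite{xwg} allows any linear transform, including over-complete ones. We need only the following special case. A {\em range transform} is a finite list of ranges $e$ with weights $\W(e)>0$. Its {\em generalized sensitivity} is
$\rho=\max_x\sum_{e\ni x}\W(e)$.

\gap
\begin{lemma}[{\cite[Lemma 1]{xwg}}]\label{lem:priv}
Let $\lambda=2\rho/\epsilon$. Releasing each count $e(M)$ with independent Laplace noise of magnitude $\lambda/\W(e)$, and hence of variance $2\lambda^2/\W(e)^2$, is $\epsilon$-differentially private. \done
\end{lemma}
\gap

One might hope to keep the Haar transform of \cite{xwg} and to adjust only its weights. This can fail by the largest possible factor.

\gap
\begin{example}
Let $m=2^l$, and let the only query be $[1,\lfloor m/3\rfloor]$. Scale each Haar coefficient so that it is the difference of two counts. The binary digits of $\lfloor m/3\rfloor$ alternate, so the inverse transform uses $l-1$ nested coefficients with multipliers of absolute value at least $1/4$. Their weights sum to at most the generalized sensitivity $\rho$. By convexity, the variance is at least $(2\lambda^2/16)(l-1)^3/\rho^2=(l-1)^3/(2\epsilon^2)$. Releasing the query itself gives variance $8/\epsilon^2$. \done
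\end{example}

\section{The Tailor Technique}\label{sec:overview}

\subsection{Overview of Tailor}

Tailor has three steps. It first stretches the domain by repeating some of the values. It then builds a range transform on the stretched domain. These two steps depend on the workload only. Finally, it releases the noisy counts as in Lemma~\ref{lem:priv} and converts them to a frequency vector by weighted least squares, as in \cite{hay,matrix}.

\gap
\begin{definition}[Layout]
A {\em layout} of size $N$ is a map $x$ from the integers, called {\em slots}, to the values. On the slots $0,\dots,N-1$, it is nondecreasing and its image is $\{1,\dots,m-1\}$. All other slots are mapped to $m$. The {\em plain} layout is the one with $N=m-1$. \done
\end{definition}
\gap

A query {\em separates} two slots $a,b$ if it contains exactly one of $x(a),x(b)$. Let $D(a,b)$ be the cube root of the total weight of the queries that separate them, and let
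\[
k(j)=j^{-1/3}-(j+1)^{-1/3}\qquad(j\ge1).
\]

\begin{definition}[Energy]
The {\em energy} of a layout is
\[
L=\sum_{a<b}D(a,b)\,k(b-a).
\]
We write $\Lambda(w)$ for the supremum of $L/N^{2/3}$ over all layouts. \done
\end{definition}
\gap

A range and its complement separate the same slots, so the deletion and complementation in Section~\ref{sec:def} do not affect $\Lambda(w)$.

\subsection{Optimality Guarantee}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. If $0<\epsilon\le1$ and $n\ge Cm\ln m/\epsilon$, then every workload $w$ of ranges satisfies
\[
c\,\frac{\Lambda(w)^3}{\epsilon^2}\le\OPT(w)\le\err_w(\textit{Tailor})\le C\,\frac{\Lambda(w)^3}{\epsilon^2}.
\]
Tailor is $\epsilon$-differentially private, and it uses $O(n)+m^{O(1)}$ arithmetic operations, cube roots and Laplace samples. \done
\end{theorem}
\gap

The proof occupies the next two sections.

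\section{Constructing the Transform}\label{sec:upper}

\subsection{Stretching the Domain}

To {\em duplicate} a slot $t\in[0,N)$ is to insert a copy of it immediately to its right, which raises $N$ by one. Let $G(t)$ be the resulting change in energy. Tailor starts from the plain layout. As long as some slot has $G(t)>2L/N$, it duplicates such a slot.

\gap
\begin{lemma}\label{lem:stretch}
The procedure stops with $N<8m^2$. Moreover, in any layout, every slot $t\in[0,N)$ satisfies
\begin{equation}\label{eq:gain}
G(t)\gtrsim\sum_{a<t<b}\frac{\min\{D(a,t),D(t,b)\}}{(b-a)^{7/3}}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Each query separates two pairs of adjacent slots. The cube root is subadditive, so the plain layout has $L\ge2^{1/3}k(1)>1/4$. A duplication at size $j$ multiplies $L$ by more than $(j+2)/j$. At size $N$ we thus have $L\ge N(N+1)/(4m^2)$. On the other hand $L\le2N$, because $D\le1$, $\sum_jk(j)=1$, and $D(a,b)=0$ unless $a$ or $b$ lies in $[0,N)$. Hence $N<8m^2$.

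Let $\Delta(j)=k(j)-k(j+1)$. This is a second difference of $j^{-1/3}$, so $\Delta(j)\gtrsim j^{-7/3}$. Duplicating $t$ creates the new terms $D(a,t)k(t+1-a)$ for $a<t$ and $D(t,b)k(b+1-t)$ for $b>t$. It also increases by one the distance of every pair with $a<t<b$. Since $k(t+1-a)=\sum_{b>t}\Delta(b-a)$, and similarly for $k(b+1-t)$,
\[
G(t)=\sum_{a<t<b}\big(D(a,t)+D(t,b)-D(a,b)\big)\Delta(b-a).
\]
Let $y\le z$ be the two numbers $D(a,t)$ and $D(t,b)$. A query that separates $a$ from $b$ separates one of them from $t$. Therefore $D(a,b)\le(y^3+z^3)^{1/3}\le z+y/3$, and the bracket is at least $2y/3$.
\end{IEEEproof}
\gap

The tails of $\sum_j k(j)$ telescope, so an energy can be evaluated with $O(N^2)$ operations once $D$ is tabulated. The procedure thus takes polynomial time.

\subsection{The Median Transform}

Fix any layout, and identify slot $a$ with the real interval $[a,a+1)$. A query $q$ then becomes an interval $[l_q,r_q)\subseteq[0,N)$ with integer {\em endpoints} and {\em length} $r_q-l_q$. Its {\em top level} is the integer $j(q)\ge0$ with $2^{j(q)}\le r_q-l_q<2^{j(q)+1}$.

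A {\em block} of level $j\in\mathbb{Z}$ and index $i$ is the interval $I=[i2^j,(i+1)2^j)$, of length $|I|=2^j$. An endpoint of $q$ is {\em active} in a block if the block contains it and has level between $0$ and $j(q)$. The two endpoints of a query are never active in the same block. The blocks of level $j(q)$ that contain them are the {\em top blocks} of $q$, and their indices differ by one or two.

Give each endpoint the weight of its query, and let $A(I)$ be the total weight active in $I$. Our analysis is phrased in terms of
\begin{equation}\label{eq:S}
S=\sum_I\big(A(I)\,|I|^2\big)^{1/3}.
\end{equation}

If $A(I)>0$, the {\em pivot} of $I$ is the leftmost weighted median of its active endpoints. Thus, weight at least $A(I)/2$ lies at or to the left of the pivot, and likewise to the right.

Each query has a {\em route}. The route starts at the level-$0$ block of $l_q$, climbs one level at a time to the top block containing $l_q$, crosses to the other top block, and descends to the level-$0$ block of $r_q$. An unordered pair of consecutive blocks on some route is a {\em link}. For a link $e$, the {\em load} $w_e$ is the total weight of the queries whose routes use it, and the {\em scale} $s_e$ is the length of its shorter block.

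The {\em median transform} has one coefficient for each link $e$. It counts the tuples whose values lie between the two pivots, and its weight is
\[
\W(e)=(w_e/s_e)^{1/3}.
\]
Pivots are endpoints of queries, so they never split the slots of one value. A link whose pivots coincide has count zero and is omitted. The count of a query is a signed sum of the coefficients along its route, and no link occurs twice on one route.

\gap
\begin{example}
Let $m=5$, and give the ranges $[1,1]$, $[1,3]$, $[2,4]$ the weights $1/2$, $1/4$, $1/4$. In the plain layout they become $[0,1)$, $[0,3)$, $[1,4)$. The third has top blocks $[0,2)$ and $[4,6)$, with pivots $0$ and $4$. Its route visits the pivots $1,0,4,4$. It is therefore expressed as the count of $[1,4]$ minus the count of $[1,1]$. \done
\end{example}
\gap

Tailor uses the median transform of the layout at which stretching stops. It takes $M^*_1,\dots,M^*_{m-1}$ to be a least squares fit to the noisy coefficients, with weights $\W(e)^2$, and it chooses $M^*_m$ so that the sum is $n$.

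\subsection{Theoretical Analysis}

A value covered by a link has substantial query weight on both sides of it, because the ends of the link are medians. Such two-sided weight is what the right side of (\ref{eq:gain}) measures.

\gap
\begin{lemma}\label{lem:sens}
In any layout, $\sum_{e\ni x(t)}\W(e)\lesssim G(t)$ for every slot $t\in[0,N)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sens}.
\end{IEEEproof}

\gap
\begin{lemma}\label{lem:LS}
In any layout, $L\lesssim S$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:LS}.
\end{IEEEproof}

\gap
\begin{lemma}\label{lem:upper}
For the layout at which stretching stops,
\[
\err_w(\textit{Tailor})\lesssim L^2S/(\epsilon^2N^2).
\]
\end{lemma}
\begin{IEEEproof}
The stopping rule and Lemma~\ref{lem:sens} give $\rho\lesssim L/N$. Summing the noisy coefficients along each route gives unbiased linear estimates, whose weighted variance is at most
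\[
2\lambda^2\sum_e w_e/\W(e)^2=2\lambda^2\sum_e(w_es_e^2)^{1/3}.
\]
Charge each link to its shorter block, or to its left block in case of a tie. A block $I$ is charged at most three times, each time by a link with $s_e=|I|$ and $w_e\le A(I)$. The last sum is therefore at most $3S$. By the Gauss--Markov theorem, least squares is unbiased and does at least as well on every query.
\end{IEEEproof}

\section{A Lower Bound for All Private Algorithms}\label{sec:lower}

We will draw the table at random and study its conditional distribution given the output. Privacy forces that distribution to vary slowly, in the following sense.

\gap
\begin{definition}[Smoothness]
A random vector $Z\in\mathbb{Z}^{m-1}$ with finite variance is {\em $\delta$-smooth} if its probability mass function $p$ is positive and satisfies $|\ln p(z+u_x)-\ln p(z)|\le\delta$ for all $z$ and all unit vectors $u_x$, $1\le x<m$. \done
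\end{definition}
\gap

We put $u_m=0$. A {\em linear query} is a real function $\psi$ on the values with $\psi(m)=0$, and ranges are identified with their indicators. We write $\langle\psi,z\rangle=\sum_{x<m}\psi(x)z_x$, and $\sigma(\psi)$ for the standard deviation of $\langle\psi,Z\rangle$. In Lemmas~\ref{lem:path}--\ref{lem:var}, $Z$ is any $\delta$-smooth vector with $0<\delta\le2$.

\subsection{Precision Along a Path}

\begin{lemma}\label{lem:path}
Consider a finite rooted tree in which each internal node has two {\em marked} and two {\em unmarked} children, and each leaf carries a value in $\{1,\dots,m\}$. Suppose that each internal node $I$ has a linear query $\psi_I$ that equals $1$ at the leaves below its marked children and $0$ at all other leaves of the tree. Then some leaf satisfies
\[
\sum_{I\text{ above the leaf}}\frac1{\sigma(\psi_I)}\le160\,\delta .
\]
\end{lemma}
\begin{IEEEproof}
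See Appendix~\ref{app:path}.
\end{IEEEproof}
\gap

The idea is to add tuples to $Z$ one at a time, routing them down the tree by hidden coins. By smoothness, each tuple raises the entropy of the sum by at most $\delta$. Once a coin at $I$ has routed about $\sigma(\psi_I)$ tuples, it can be guessed from the sum, so publishing it lowers the conditional entropy by a constant. One tuple contributes to the coins of all nodes on its path, and so the precisions add. The main difficulty is to schedule the publications so that their timing gives away no coin that is still hidden.

\subsection{A Kraft-Type Inequality}

Fix a layout, and view each linear query as a function on the real line through the layout. Let $B=256$. Given a root block $R$, we form a $B$-ary tree in which the {\em children} of a block are its sub-blocks eight levels lower. Two blocks are {\em neighbors} if they have the same level and their indices differ by one or two.

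\gap
\begin{definition}[Probe]
A linear query $\psi$ is a {\em probe} for a block $I$ of this tree if:
\begin{enumerate}
\item[(i)] $I$ has four distinct children, no two of them neighbors, such that $\psi\equiv1$ on two of them and $\psi\equiv0$ on the other two;
\item[(ii)] outside $I$, $\psi$ vanishes except possibly on neighbors of $I$ and neighbors of its ancestors in the tree. \done
\end{enumerate}
\end{definition}
\gap

The exception in (ii) is needed because a range has two ends. A probe assembled from ranges that end in $I$ cannot be controlled near their other ends.

\gap
\begin{lemma}\label{lem:kraft}
Let $\mathcal I$ be a finite set of blocks of the tree, each with a probe $\psi_I$. Then
\[
\sum_{I\in\mathcal I}\frac{|I|}{\sigma(\psi_I)}\le160\,B\,\delta\,|R| .
\]
\end{lemma}
\begin{IEEEproof}
Truncate the tree at a level below all blocks of $\mathcal I$. Let $\tau_I=1/\sigma(\psi_I)$ for $I\in\mathcal I$, and $\tau_I=0$ otherwise. Define $v=0$ at the leaves, and let $v(I)$ be $\tau_I$ plus the average of $v$ over the children of $I$. The sum to be bounded is $|R|\,v(R)$.

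We prune the tree from the root down. If some child $J$ of a surviving block $I$ has $v(J)\ge v(I)$, we keep only that child. Otherwise $\tau_I>0$, and we keep the four children given by (i). In this second case, every child $J$ satisfies
\[
v(J)\ge B\big(v(I)-\tau_I\big)-(B-1)v(I)=v(I)-B\tau_I .
\]
Consequently, along every surviving root-to-leaf path, the $\tau_I$ of the branching blocks sum to at least $v(R)/B$.

No two surviving blocks are neighbors. Indeed, two survivors on the same level lie inside distinct kept children of one block, and those children are separated by at least two whole blocks of their own level. By (ii), the probe of a branching block $I$ therefore vanishes on every surviving leaf outside $I$.

Now contract the non-branching nodes, mark the kept children on which the probe is $1$, and give each leaf the value of any point in it. Lemma~\ref{lem:path} applies and yields $v(R)/B\le160\delta$.
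\end{IEEEproof}

\subsection{From Probes to Workloads}

Let $\Var_w(Z)=\sum_qw_q\sigma(q)^2$. Taking averages of queries and differences of such averages as probes, we obtain the following bound.

\gap
\begin{lemma}\label{lem:var}
In any layout, $\Var_w(Z)\gtrsim S^3/(\delta^2N^2)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:var}.
\end{IEEEproof}

\gap
\begin{lemma}\label{lem:lower}
Let $\Gamma$ be the supremum of $S/N^{2/3}$ over all layouts. If $0<\epsilon\le1$ and $n\ge Cm\ln m/\epsilon$ for a sufficiently large absolute constant $C$, then $\OPT(w)\gtrsim\Gamma^3/\epsilon^2$.
\end{lemma}
\begin{IEEEproof}
Let $K=\lfloor n/(2m)\rfloor$. Draw independent integers $X_1,\dots,X_{m-1}$ with $\Pr[X_x=i]$ proportional to $e^{-\epsilon|i-K|}$, and let $M_x$ be $X_x$ clipped to $[0,2K]$. Build a table $T$ by reserving $2K$ rows for each $x<m$ and writing $x$ in the first $M_x$ of them. All other rows receive the value $m$. Changing one $X_x$ by one replaces at most one tuple.

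Let $\G$ be $\epsilon$-differentially private, and let $Y=\G(T)$. There are finitely many tables, and their output distributions are mutually absolutely continuous. For almost every $Y$, the likelihood is thus a positive bounded function of $X$, which changes by a factor at most $e^\epsilon$ under a unit step. By Bayes' rule, $X$ given $Y$ is $2\epsilon$-smooth. The conditional mean minimizes squared error, so Lemma~\ref{lem:var} gives, for an absolute $c_1>0$,
\[
\sum_qw_q\,\E\big(\G_q(T)-\langle q,X\rangle\big)^2\ge c_1\Gamma^3/\epsilon^2 .
\]
The differences $X_x-M_x$ are independent and centered. Each has second moment $e^{-\epsilon K}\Var(X_x)\le2e^{-\epsilon K}/\epsilon^2$. Hence
\[
c_1\Gamma^3/\epsilon^2\le2\,\err_w(\G)+4me^{-\epsilon K}/\epsilon^2 .
\]
The level-$0$ terms of (\ref{eq:S}) sum to at least $1$, so the plain layout shows that $\Gamma^3\ge m^{-2}$. For large $C$, the last term is therefore at most half of the left side.
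\end{IEEEproof}

\gap
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Privacy follows from Lemma~\ref{lem:priv}. The running time follows from Lemma~\ref{lem:stretch}, as there are $O(N)$ links. Write $\Lambda=\Lambda(w)$. Lemmas~\ref{lem:lower} and~\ref{lem:upper} give
\[
\Gamma^3\lesssim\epsilon^2\,\OPT(w)\le\epsilon^2\,\err_w(\textit{Tailor})\lesssim\Lambda^2\,\Gamma .
\]
Tailor has finite error, so $\Gamma$ is finite, and therefore $\Gamma\lesssim\Lambda$. Lemma~\ref{lem:LS} gives $\Lambda\lesssim\Gamma$. All terms of the display are thus within constant factors of $\Lambda^3$.
\end{IEEEproof}

\section{Consequences}\label{sec:cons}

In this section, $\epsilon$ and $n$ satisfy the assumptions of Theorem~\ref{thm:main}.

\subsection{Matching an Algorithm on Every Range}

\begin{corollary}\label{cor:dom}
Let $\G$ be $\epsilon$-differentially private, and let $V_q$ be its mean squared error on the range $q$, maximized over tables of size $n$. There is a distribution over range transforms, independent of the data, with the following property. Drawing a transform, adding noise as in Lemma~\ref{lem:priv}, and applying least squares as in Tailor is $\epsilon$-differentially private, and answers every range $q$ without bias and with variance $O(V_q)$.
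\end{corollary}
\begin{IEEEproof}
The range $[1,m]$ is answered exactly, so we ignore it. For the other ranges, Theorem~\ref{thm:main} shows that $V_q>0$. Clipping the answers of $\G$ to $[0,n]$ lets us assume $V_q<\infty$. Let $\mathcal K$ be the convex hull of the variance vectors of the transforms that Tailor builds for strictly positive workloads. By Theorem~\ref{thm:main}, there is an absolute $C_1$ such that each strictly positive $w$ has some $y\in\mathcal K$ with $w\cdot y\le C_1\,w\cdot V$.

Suppose that $\mathcal K$ misses the open convex set $\{y: y_q<2C_1V_q\text{ for all }q\}$. A separating hyperplane gives a nonzero $w\ge0$ with $w\cdot y\ge2C_1\,w\cdot V$ on all of $\mathcal K$. Adding a sufficiently small positive number to every $w_q$ contradicts the previous paragraph. Hence $\mathcal K$ meets the set, and a point of the intersection describes the required mixture.
\end{IEEEproof}

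\subsection{Nominal Data}

\begin{corollary}\label{cor:nom}
Consider a hierarchy with its root on level $1$ and all leaves on level $h$, in which each internal node has at least two children. Draw a level $i\in[2,h]$ with probability $\pi_i$, and query the node of that level reached from the root by choosing children uniformly at random. Whatever the fanouts,
\[
\OPT(w)=\Theta\Big(\big(\textstyle\sum_i\pi_i^{1/3}\big)^3/\epsilon^2\Big).
\]
\end{corollary}
\begin{IEEEproof}
For the upper bound, release each node of level $i$ with weight $\pi_i^{1/3}$, omitting the levels with $\pi_i=0$.

For the lower bound, let $p(v)$ be the probability that the walk visits $v$, and let $N_1$ be a common denominator of these numbers. Give each leaf $x<m$ exactly $N_1p(x)$ slots, so that $N\le N_1$. A level-$i$ node $v$ that avoids $m$ occupies $s=N_1p(v)$ slots. It separates every pair $a<b$ with $a$ in $v$ and $s\le b-a<2s$. These pairs contribute at least
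\[
s\,(\pi_is/N_1)^{1/3}\,(1-2^{-1/3})\,s^{-1/3}
\]
to $L$. No pair is counted twice, since $s$ at least halves from parent to child. On each level $i\ge2$, the nodes that avoid $m$ occupy at least $N_1/2$ slots. Thus $L\gtrsim N_1^{2/3}\sum_i\pi_i^{1/3}$.
\end{IEEEproof}
\gap

Uniform $\pi$ gives $\Theta(h^2/\epsilon^2)$, in agreement with \cite{xwg,gkkmw}.

\subsection{Ordinal Data}

\begin{corollary}\label{cor:ord}
Let $m$ be a power of two. Let the query start at a uniformly random value in $[1,m/2]$, and let its length $\ell\in[1,m/2]$ be independent of the start and otherwise arbitrary. With $P_j=\Pr[\ell\ge2^j]$,
\[
\OPT(w)=\Theta\Big(\big(\textstyle\sum_{j\ge0}P_j^{1/3}\big)^3/\epsilon^2\Big).
\]
\end{corollary}
\begin{IEEEproof}
In the plain layout, each level-$j$ block inside $[0,m/2)$ has $A(I)\ge P_j2^{j+1}/m$. Hence $S\ge(m/2)^{2/3}\sum_jP_j^{1/3}$, and Lemma~\ref{lem:lower} gives the lower bound. For the upper bound, release the dyadic ranges of length $2^j$ with weight $P_j^{1/3}$ whenever $P_j>0$. A query of length $\ell$ is a disjoint union of dyadic ranges, at most two of each length $2^j\le\ell$.
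\end{IEEEproof}

\gap
\begin{example}
If $P_j=(j+1)^{-3}$ for $2^j\le m/2$, the optimal error is $\Theta((\log\log m)^3/\epsilon^2)$. In contrast, the queries of any one length $\ell$, taken with their weights, can be answered with error $O(1/\epsilon^2)$. The growth comes entirely from competition among the lengths for one privacy budget. \done
\end{example}

\section{Related Work}\label{sec:related}

Privelet \cite{xwg} and the hierarchical method of Hay et al.\ \cite{hay} give polylogarithmic variance for all ranges. Li et al.\ \cite{matrix} placed both within the matrix mechanism, which optimizes the transform for a workload. Later systems search over structured families of transforms \cite{dawa,hdmm}. We know of no proof that these methods come within a constant of the best private algorithm on every range workload. Several ingredients of Tailor are inherited. Least squares refinement is from \cite{hay,matrix}, cube-root allocation of the budget appears in Cormode et al.\ \cite{psd}, and splitting at weighted medians is classical for search trees \cite{mehlhorn}.

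For arbitrary linear queries, Hardt and Talwar \cite{ht} and Bhaskara et al.\ \cite{bdkt} obtain the $O(\log^2k)$ approximation mentioned in Section~\ref{sec:intro}, using noise adapted to a convex body. Under the weaker notion of $(\epsilon,\delta)$-differential privacy, correlated Gaussian noise is nearly optimal for every workload on large tables \cite{ntz,enu}. These results cover more workloads than ours. For one-dimensional ranges under pure privacy, Theorem~\ref{thm:main} removes the logarithmic loss and shows that independent Laplace noise suffices. Our passage to a smooth conditional distribution plays the role of the reductions to data-independent noise in \cite{bdkt,bdl}.

The lower bounds closest to ours concern particular workloads. Ghazi et al.\ \cite{gkkmw} treat counts on complete binary trees. Harrison and Leeman \cite{hl} prove that all prefixes require mean squared error of order $\log^3m$ for fixed $\epsilon$. They, and Bairaktari, Dahl and Larsen \cite{bdl}, also settle the expected maximum error. The bounds of \cite{hl,bdl} hold even when all frequencies are $0$ or $1$, a case that ours does not cover. These arguments locate one planted group of tuples with a decoder on a tree and then apply group privacy. Trees with four-way branching, probes that are differences of means, and a telescoping sum of variances all occur in \cite{hl}, and we use these devices too. The new element is Lemma~\ref{lem:path}, which has no single group size and permits an unrelated precision at each node.

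Within the class of Laplace matrix mechanisms for prefixes, Bhowmik and Hasan \cite{bh} obtain the order $\log^3m$ through H\"older's inequality at the exponent $2/3$, as we do in (\ref{eq:holder}). Arkhipov and Kalinin \cite{ak} improve the leading constant of the upper bound for the same workload.

\section{Conclusions}\label{sec:concl}

For one attribute, $\epsilon\le1$ and tables with at least $Cm\ln m/\epsilon$ tuples, we have determined the optimal mean squared error of every range workload up to an absolute constant. Knowing the workload can improve on Privelet's Haar transform by a factor of order $\log^3m$. All but a constant factor of the possible improvement is available within Privelet's own framework.

Our results are theoretical, and we have not evaluated Tailor experimentally. It would be useful to reduce the constant and the running time, and to learn whether Corollary~\ref{cor:dom} holds with a single deterministic transform. Smaller tables and several attributes are not covered by our analysis.

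\appendix

\subsection{Proof of Lemma~\ref{lem:sens}}\label{app:sens}

Let $e$ be a link of scale $s$ whose range contains $x(t)$. Its pivots satisfy $p\le t<p'$, and all points of its two blocks are at distance less than $3s$ from $t$. Let $Q$ be the set of queries with an endpoint that is active in the block of $p$ and lies at or to the left of $p$. Define $Q'$ in the same way for the block of $p'$, with endpoints at or to the right of $p'$. The load $w_e$ is at most the active weight of either block, so $Q$ and $Q'$ each have weight at least $w_e/2$. All their queries have length at least $s$.

Every $q\in Q$ separates $t$ from at least $s$ slots in $[t-4s,t-1]$. Indeed, if $q$ contains slot $t$, then $t-3s<l_q\le t$, and we take the $s$ slots just before $l_q$. Otherwise $t-3s<r_q\le t$, and we take the last $s$ slots of $q$. Similarly, every $q\in Q'$ separates $t$ from at least $s$ slots in $[t+1,t+4s]$.

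Let $\alpha(a)\in[0,1]$ be the fraction of the weight of $Q$ that separates $a$ from $t$, and define $\beta(b)$ likewise for $Q'$. Then
\[
\min\{D(a,t),D(t,b)\}\ge(w_e/2)^{1/3}\alpha(a)\beta(b).
\]
Over the two windows above, $\sum_a\alpha(a)\ge s$ and $\sum_b\beta(b)\ge s$. It follows that
\[
\W(e)\le2^{1/3}s^{-7/3}\sum_{\substack{a<t<b\\ b-a\le8s}}\min\{D(a,t),D(t,b)\}.
\]
For each scale $s$, only $O(1)$ links have their blocks within distance $3s$ of $t$. Furthermore, the sum of $s^{-7/3}$ over the powers of two $s\ge(b-a)/8$ is $O((b-a)^{-7/3})$. Summing over $e$ and applying (\ref{eq:gain}) completes the proof.

\subsection{Proof of Lemma~\ref{lem:LS}}\label{app:LS}

Let $Y_i(a)$ be the weight of the queries of top level $i$ that contain slot $a$. Take a pair with $2^j\le b-a<2^{j+1}$. A query that separates it contains $a$ or $b$, and has an endpoint in $(a,b]$. If its top level is at least $j$, that endpoint is active on level $j$. By subadditivity of the cube root,
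\[
D(a,b)\le\sum_IA(I)^{1/3}+\sum_{i<j}\big(Y_i(a)^{1/3}+Y_i(b)^{1/3}\big),
\]
where $I$ runs over the level-$j$ blocks that meet $(a,b]$.

A given level-$j$ block occurs in the first sum for $O(4^j)$ pairs, each with $k(b-a)\le2^{-4j/3}$. These terms therefore contribute $O(S)$ to $L$.

Since $\sum_{d\ge2^{i+1}}k(d)\le2^{-i/3}$, the other terms contribute at most $2\sum_i\sum_a2^{-i/3}Y_i(a)^{1/3}$. A query counted in $Y_i(a)$ has its left endpoint in $(a-2^{i+1},a]$, and this endpoint is active on level $i$. Hence $Y_i(a)^{1/3}\le\sum_IA(I)^{1/3}$, the sum being over the level-$i$ blocks that meet this interval. Each such block occurs for $O(2^i)$ slots $a$, so the total is again $O(S)$.

\subsection{Proof of Lemma~\ref{lem:path}}\label{app:path}

We may assume that the root is an internal node. Write $\sigma_I=\sigma(\psi_I)$ and $g_I=\lceil8\sigma_I\rceil$.

We first check that $g_I\le16\sigma_I$. Choose $x$ with $\psi_I(x)=1$, and condition on all coordinates of $Z$ except $Z_x$. By smoothness, no integer has conditional probability above $1/(1+2e^{-2})<0.8$. At most one integer is at distance less than $1/2$ from the conditional mean. Hence $\sigma_I^2\ge0.2/4>1/64$, which gives the claim.

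Let $P$ be the minimum, over the leaves, of the sum of $1/g_I$ over the nodes above the leaf. It suffices to prove $P\le10\delta$.

\gap\noindent{\bf The process.}
Tokens enter at the root, one at a time, and each travels at once to a leaf. Every internal node holds a {\em job}, which has a {\em length} and tells the node where to send that many tokens. Every non-root node has an {\em allowance}. The allowance of a leaf is infinite. The allowance of an internal node is reset to the length of its job whenever it receives a new job.

A new job is {\em issued} to $I$ by the following rule, with ties broken in a fixed order.
\begin{itemize}
\item If some marked child and some unmarked child both have allowance at least $g_I$, the job is {\em secret} and has length $g_I$. A fresh fair coin selects one of these two children, and all $g_I$ tokens will go to it.
\item Otherwise, both marked children or both unmarked children have allowance below $g_I$. The job is then {\em open}. It sends to these two children, one after the other, as many tokens as their allowances. Its length is less than $2g_I$, and may be zero.
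\end{itemize}
To {\em close} the job of $I$, we do the following. If the job is secret, we publish its coin and subtract $g_I$ from the allowance of the selected child. If it is open, we recursively close the jobs of its two children, which are internal nodes because their allowances are finite. In both cases, we then issue a new job to $I$.

Initially, jobs are issued from the bottom up. In each {\em round}, we insert as many tokens as the length of the root's job, and then close that job. All coins are independent of $Z$.

To see that the process is well defined, let $J$ be an internal child of $I$. The job and the allowance of $J$ change only while a job of $I$ is being closed. By induction, the number of tokens received by the current job of $J$ equals its length, minus its allowance, plus the number sent to $J$ by the current job of $I$. The last number never exceeds the allowance. Thus no job receives more tokens than its length. Moreover, when an open job has received all its tokens, so have the jobs of its two children. It follows that {\em a job is closed only after it has received all its tokens}.

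Let $\mathcal H$ be the sequence of coins published so far. The allowances, and the types, lengths and candidate children of all jobs, are determined by $\mathcal H$ and the number of steps taken. So is the next step, be it an insertion or the publication of a particular coin. In particular, a coin about to be published is uniform given $\mathcal H$.

\gap\noindent{\bf Counting the coins.}
After $r$ rounds, let $F$ be the number of tokens inserted and $U$ the number of coins published. Let $c_I$ be the number of jobs closed at $I$, and $F_I$ the number of tokens that passed through $I$. Closing an open job closes two other jobs, and no job is closed twice. At most half of all closed jobs are therefore open, so $U\ge\frac12\sum_Ic_I$. In particular, $U\ge r/2$. We also have $F_I\le2g_I(c_I+1)$, and $\sum_IF_I/g_I\ge FP$ because every token follows a root-to-leaf path. If $\nu$ is the number of internal nodes, these inequalities give
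\begin{equation}\label{eq:count}
U\ge FP/4-\nu/2 .
\end{equation}

\noindent{\bf Tracking the entropy.}
Let $V$ be the sum of $u_x$ over the tokens inserted so far, where $x$ is the value at the token's leaf. Put $X=Z+V$. We follow the conditional Shannon entropy $H(X\mid\mathcal H)$, in nats. It is finite, since $X$ is an integer vector with finite variance. It starts at $H(Z)$, and it is never less than $H(X\mid\mathcal H,V)=H(Z)$. We examine one step, conditionally on a value of $\mathcal H$.

Suppose that the step inserts a token. The mass function $p_X$ of $X$ is a mixture of translates of that of $Z$, so $X$ is $\delta$-smooth. The new vector is $X'=X+u_x$, where $x$ is random and may depend on the hidden coins. Whatever this dependence, Gibbs' inequality gives
\[
H(X')\le\E[-\ln p_X(X')]\le H(X)+\delta .
\]

Suppose that the step publishes the coin of a secret job at $I$. Let $\xi=1$ if the coin selected the marked child, and $\xi=0$ otherwise. By the hypothesis on $\psi_I$, the quantity $\langle\psi_I,V\rangle$ is the number of tokens that $I$ has ever sent to marked children. All earlier jobs of $I$ have been closed, so their contribution $\kappa$ is known from $\mathcal H$. The present job has received all its tokens. Hence
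\[
\langle\psi_I,X\rangle=\langle\psi_I,Z\rangle+\kappa+g_I\,\xi .
\]
By Chebyshev's inequality, a threshold test recovers $\xi$ from $X$ with error probability at most $4\sigma_I^2/g_I^2\le1/16$. The binary entropy of $1/16$ is below $0.24$ nats. By Fano's inequality, the mutual information of $\xi$ and $X$ is at least $\ln2-0.24>0.4$. Publishing the coin lowers the conditional entropy of $X$ by exactly this mutual information.

Summing the expected changes over the boundedly many steps of $r$ rounds, we obtain
\begin{equation}\label{eq:entropy}
0.4\,\E U\le\delta\,\E F .
\end{equation}
As $U\ge r/2$, this shows that $\E F\to\infty$ when $r\to\infty$. Combining (\ref{eq:count}) and (\ref{eq:entropy}) gives $0.1P\le\delta+0.2\nu/\E F$. In the limit, $P\le10\delta$.

\subsection{Proof of Lemma~\ref{lem:var}}\label{app:var}

Put $\Phi=\Var_w(Z)^{1/3}(\delta N)^{2/3}$. We must show that $S\lesssim\Phi$.

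All blocks that receive probes below meet $[0,N]$ and have length at most $8N$. Those whose levels lie in one residue class modulo $8$ therefore belong to one $B$-ary tree, whose root is a block $[0,2^{j})$ of length $O(N)$. Suppose that finitely many blocks $I$ of one class have probes $\psi_I$ and weights $\omega_I\ge0$ with $\sum_I\omega_I\sigma(\psi_I)^2\lesssim\Var_w(Z)$. Then H\"older's inequality and Lemma~\ref{lem:kraft} give
\begin{align}
&\sum_I(\omega_I|I|^2)^{1/3}\nonumber\\
&\quad\le\Big(\sum_I\omega_I\sigma(\psi_I)^2\Big)^{1/3}\Big(\sum_I\frac{|I|}{\sigma(\psi_I)}\Big)^{2/3}\lesssim\Phi .\label{eq:holder}
\end{align}

A {\em cohort} $c=(T_c,T_c')$ is an ordered pair of neighboring blocks. It consists of the queries whose two top blocks are $T_c$ and $T'_c$, so each query lies in exactly two cohorts. Within $c$, the endpoint in $T_c$ is called {\em near}. Near endpoints are either all left endpoints or all right endpoints. For a block $I\subseteq T_c$, let $w_{c,I}$ be the weight of the queries of $c$ whose near endpoint is in $I$, and let
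\[
f(c,I)=(w_{c,I}|I|^2)^{1/3}.
\]
We call $(c,I)$ a {\em pair} if $I\subseteq T_c$, $w_{c,I}>0$, and the level of $I$ is nonnegative and congruent to that of $T_c$ modulo $8$.

\gap\noindent{\bf Step 1: Queries at their own scale.}
We show that
\begin{equation}\label{eq:entry}
\sum_cf(c,T_c)\lesssim\Phi .
\end{equation}
Assign each query $q$ to a block $I$ of level $j(q)+3$ that contains at least half of it. The children of $I$ have length $2^{j(q)-5}$. Thus $q$ contains at least $15$ of the $256$ children and meets at most $65$. We can therefore choose an ordered list of four children, no two of them neighbors, of which the first two lie inside $q$ and the last two are disjoint from $q$.

Let $\omega_I$ be the weight assigned to $I$. If it is positive, some list is shared by queries of total weight at least $\omega_I/B^4$. Let $\psi_I$ be the weighted average of those queries. It is a probe for $I$, because each of them lies within $I$ and the two adjacent blocks. By convexity of the variance, $\sum_I\omega_I\sigma(\psi_I)^2\le B^4\Var_w(Z)$. Applying (\ref{eq:holder}) to each of the eight residue classes gives $\sum_I(\omega_I|I|^2)^{1/3}\lesssim\Phi$.

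The queries of a cohort $c$ are assigned to blocks of length $8|T_c|$ within distance $2|T_c|$ of $T_c$. Each block arises in this way from $O(1)$ cohorts. Subadditivity of the cube root now yields (\ref{eq:entry}).

\gap\noindent{\bf Step 2: Uneven pairs.}
Number the children of $I$ from left to right as $J_0,\dots,J_{B-1}$. A pair $(c,I)$ is {\em even} if both $w_{c,J_0}$ and $w_{c,J_5}$ are at least $w_{c,I}/(2B)$, and {\em uneven} otherwise. With $p_i=w_{c,J_i}/w_{c,I}$,
\[
\sum_if(c,J_i)=f(c,I)\,B^{-2/3}\sum_ip_i^{1/3}.
\]
By strict concavity, the factor $B^{-2/3}\sum_ip_i^{1/3}$ is at most $1$, with equality only for uniform $p$. By compactness, it is at most $1-\eta$ on uneven pairs, for an absolute $\eta>0$. Telescoping down from $T_c$, we find that the uneven pairs of a cohort $c$ satisfy $\eta\sum_If(c,I)\le f(c,T_c)$. By (\ref{eq:entry}),
\begin{equation}\label{eq:uneven}
\sum_{(c,I)\text{ uneven}}f(c,I)\lesssim\Phi .
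\end{equation}

\noindent{\bf Step 3: Even pairs.}
When $w_{c,J}>0$, let $\bar q_{c,J}$ be the weighted average of the queries of $c$ whose near endpoint is in $J$. For an even pair, put
\[
\phi_{c,I}=\pm(\bar q_{c,J_0}-\bar q_{c,J_5}),
\]
with the plus sign if the near endpoints are left endpoints. As a function on the line, a query is $\mathbf 1[y\ge l_q]-\mathbf 1[y\ge r_q]$. At a point $y\notin T_c'$, the term of the far endpoint is the same for all queries of $c$, and it cancels in $\phi_{c,I}$. Hence $\phi_{c,I}$ equals $1$ on $J_1$ and $J_4$, equals $0$ on $J_7$ and $J_{10}$, and vanishes outside $I\cup T_c'$. The block $T_c'$ is a neighbor of $T_c$, which is $I$ or one of its ancestors.

Let $\omega'_I$ be the sum of $w_{c,I}$ over the cohorts $c$ for which $(c,I)$ is even. When it is positive, set
\[
\psi'_I=\sum_{c:\,(c,I)\text{ even}}\frac{w_{c,I}}{\omega'_I}\,\phi_{c,I}.
\]
By the previous paragraph, $\psi'_I$ is a probe for $I$.

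To bound the variances, fix a real vector $z$. Write $\mu_{c,J}=\langle\bar q_{c,J},z\rangle$, and let $\mu_{c,J}=0$ if $w_{c,J}=0$. For every pair, define
\begin{align*}
d(c,I)&=\sum_iw_{c,J_i}(\mu_{c,J_i}-\mu_{c,I})^2\\
&=\sum_iw_{c,J_i}\mu_{c,J_i}^2-w_{c,I}\mu_{c,I}^2 .
\end{align*}
For an even pair, the first expression shows that $w_{c,I}\langle\phi_{c,I},z\rangle^2\le4B\,d(c,I)$. For a fixed cohort, the second expression telescopes, and Jensen's inequality gives $\sum_Id(c,I)\le\sum_{q\in c}w_q\langle q,z\rangle^2$. Using convexity once more, and recalling that each query lies in two cohorts, we get
\[
\sum_I\omega'_I\langle\psi'_I,z\rangle^2\le8B\sum_qw_q\langle q,z\rangle^2 .
\]
Now take $z=Z-\E Z$ and pass to expectations. Applying (\ref{eq:holder}) to each residue class yields
\begin{equation}\label{eq:even}
\sum_I(\omega'_I|I|^2)^{1/3}\lesssim\Phi .
\end{equation}

\noindent{\bf Step 4: Conclusion.}
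Let $A^*(I)$ be the sum of $w_{c,I}$ over all cohorts $c$ that form a pair with $I$. This is the weight of the endpoints active in $I$ whose queries have top level congruent to the level of $I$ modulo $8$. By subadditivity, (\ref{eq:uneven}) and (\ref{eq:even}) imply
\[
\sum_I(A^*(I)|I|^2)^{1/3}\lesssim\Phi .
\]
Finally, let $I$ have level $j\ge0$, and let $I^{(i)}$ be the block of level $j+i$ that contains it. An endpoint active in $I$ belongs to a query of top level at least $j$, so it is counted in $A^*(I^{(i)})$ for one $i\in\{0,\dots,7\}$. Therefore $A(I)\le\sum_{i=0}^7A^*(I^{(i)})$. Each block occurs as some $I^{(i)}$ for fewer than $B$ blocks $I$, and $|I|\le|I^{(i)}|$. We conclude that
\[
S\le B\sum_I(A^*(I)|I|^2)^{1/3}\lesssim\Phi,
\]
as required.

\end{document}
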